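# POLARIZATION THRESHOLDS FOR SOCIAL LEARNING IN NETWORKS WITH DECAYING WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu and Wang proved that agents who combine Bayesian posteriors with their neighbors' beliefs reach a consensus in jointly connected, doubly stochastic networks whose positive weights exceed a constant. We replace this constant, for self-reliances and links alike, by a nonincreasing sequence $\eta_t$. Averaging alone still yields consensus if $\sum\eta_t=\infty$, but private signals can then split the agents into two permanent camps. For finite state and signal spaces, positive likelihoods and deterministic weights, we prove that such polarization is possible if and only if $\sum\eta_t^{5/3}<\infty$. It can occur from a common prior, although each agent could identify the truth alone and all one-step-ahead forecasts become correct. Consensus is guaranteed if and only if $\sum\eta_t^3=\infty$. These criteria allow correlation between the signals of different agents. For independent signals and $\eta_t=(t+1)^{-\gamma}$, polarization is possible exactly when $\gamma>3/4$, and consensus is guaranteed exactly when $\gamma\le1/2$.

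**Key Words:** Social learning, consensus, polarization, decaying weights.

## I. INTRODUCTION

People who keep talking to each other are expected to end up agreeing, and sound evidence is expected to help them do so. When two groups stay divided, the usual explanations are that they started from different convictions, stopped communicating, or saw evidence that could not settle the question. This paper exhibits a lasting division that has none of these causes.

We study the rule of Jadbabaie *et al.* [1], in which an agent takes a convex combination of her own Bayesian posterior and her neighbors' beliefs. Liu and Wang [2] extended its analysis to time-varying networks under joint connectivity, double stochasticity and a constant weight threshold. They obtained consensus by viewing the rule as linear averaging with a perturbation that tends to zero. For averaging alone, the threshold may decay at any nonsummable rate [3]. Their argument therefore invites the conjecture that the same decay is harmless for the consensus of beliefs.

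Later work does not settle this. Parasnis *et al.* [4] removed double stochasticity, but their consensus theorem keeps a constant threshold, and their learning theorem needs self-reliances that exceed a constant infinitely often. Liu *et al.* [5] treat matrices $(1-\eta_t)I+\eta_tA$, whose self-reliances do not vanish. For rules that apply Bayes' formula at full strength, Molavi *et al.* [6] and Oukaci *et al.* [7] allow link weights to decay almost as fast as $1/t$; see also [8].

In the rule of [1], a small self-reliance also damps the Bayesian step. For a single agent, the damped step is a recursive estimator of mixture weights [9], and it can give correct forecasts without correct beliefs [10]. We show that in a network this effect can overcome averaging. Two groups settle on different mixtures of false states, and a vanishing forecast error in each group cancels the influence of the other.

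Within the model of [2], with finite signal spaces and positive likelihoods, we determine exactly which thresholds $\eta_t$ permit this polarization. We also determine which thresholds guarantee consensus. For independent signals, our necessary and sufficient conditions differ by logarithmic factors, and they coincide for every power law.

Section II describes the model and Section III states the results. Section IV proves the guarantees, Section V constructs the matching examples, and Section VI concludes.

## II. MODEL DESCRIPTION

### 2.1 Network structure

There are $n$ agents and a deterministic sequence of stochastic matrices $A(t)=[a_{ij}(t)]$, $t\ge0$. For $j\ne i$, the edge $(j,i)$ is present at time $t$ if $a_{ij}(t)>0$. The entry $a_{ii}(t)$ is the self-reliance of agent $i$.

### 2.2 States and signal structure

The state set $\Theta$ is finite and contains the true state $\theta^*$. Agent $i$ has a finite signal set $S_i$ and likelihoods $\ell_i(s|\theta)>0$. The vectors $s_t=(s_t^1,\dots,s_t^n)$ are i.i.d. over time, with marginals $p_i=\ell_i(\cdot|\theta^*)$. As in [1,2], their joint law is arbitrary. We speak of *independent signals* when $s^1_t,\dots,s^n_t$ are independent. Put

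$$\bar\Theta_i=\{\theta:\ell_i(\cdot|\theta)=p_i\},\qquad \bar\Theta=\bar\Theta_1\cap\dots\cap\bar\Theta_n .$$

### 2.3 Belief updating rule

Let $\mu_{i,t}$ be the belief of agent $i$ at time $t$. The priors are deterministic, and at least one of them gives $\theta^*$ positive probability. Define $L_i\mu=\sum_\theta\mu(\theta)\ell_i(\cdot|\theta)$, so that $m_{i,t}=L_i\mu_{i,t}$ is the one-step-ahead forecast. The rule of [1,2] is

$$\mu_{i,t+1}=\sum_{j=1}^na_{ij}(t)\mu_{j,t}+e_{i,t},\qquad e_{i,t}(\theta)=a_{ii}(t)\mu_{i,t}(\theta)\left[\frac{\ell_i(s^i_{t+1}|\theta)}{m_{i,t}(s^i_{t+1})}-1\right].\tag{1}$$

### 2.4 Consensus and polarization

**Definition 1.** The agents *reach a consensus* on a path if all beliefs converge to one distribution. They *polarize* on a path if, for some state $\theta$ and some nonempty proper set $W$ of agents,

$$\liminf_{t\to\infty}\Big(\min_{i\in W}\mu_{i,t}(\theta)-\max_{j\notin W}\mu_{j,t}(\theta)\Big)>0 .$$

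In particular, the agents polarize whenever their beliefs converge to limits that are not all equal.

### 2.5 Known results for a constant threshold

The network is *jointly connected* if there are an integer $B$ and a strongly connected graph each of whose edges is present at least once in any $B$ consecutive periods.

**Theorem 1** [2]**.** Suppose that the network is jointly connected, every $A(t)$ is doubly stochastic, and all self-reliances and all positive weights are at least $\eta>0$. Then, almost surely, the agents reach a consensus supported on $\bar\Theta$.

This conclusion implies weak merging to the truth, and it implies learning when $\bar\Theta=\{\theta^*\}$. We will use the following estimate for averaging.

**Lemma 1** [3]**.** Consider $B$ doubly stochastic matrices with positive diagonals, all positive entries at least $\eta$, and a strongly connected union graph. Applying them successively to $z\in\mathbb R^n$ multiplies $\sum_i(z_i-\bar z)^2$ by at most $1-\eta/(2n^2)$, where $\bar z$ is the mean of $z$.

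## III. MAIN RESULTS

### 3.1 Assumptions

Fix a nonincreasing sequence $\eta_t\in(0,1]$. A model as in Section II is *admissible* if it satisfies the following assumptions.

**Assumption 1 (Joint Connectivity).** The network is jointly connected.

**Assumption 2 (Decaying Threshold).** For some $c>0$ and all $t$, all diagonal entries and all positive entries of $A(t)$ are at least $c\eta_t$.

**Assumption 3 (Double Stochasticity).** Every $A(t)$ is doubly stochastic.

### 3.2 Main results

**Theorem 2 (Polarization).**

1. In an admissible model, polarization has probability zero if $\sum_t\eta_t^{5/3}=\infty$. With independent signals, it also has probability zero if $\sum_t\eta_t^{4/3}(\log(t+3))^{-1/3}=\infty$.
2. Let $\sum_t\eta_t^{5/3}<\infty$ and $\varepsilon>0$. There is an admissible model with eight agents, states $\theta^*,\theta_1,\theta_2$, binary signals and symmetric weights on a fixed graph, such that:
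   - the agents share a positive prior, and $\bar\Theta_i=\{\theta^*\}$ for every $i$;
   - the iteration $z_{t+1}=A(t)z_t$ reaches consensus from every initial time and vector, and $e_{i,t}\to0$ on every path;
   - with probability at least $1-\varepsilon$, we have $m_{i,t}\to p_i$ for all $i$ and all beliefs converge, with half of the limits giving mass at least $1-\varepsilon$ to $\theta_1$ and the other half giving mass at least $1-\varepsilon$ to $\theta_2$.

   If $\sum_t\eta_t^{4/3}<\infty$, there is such a model with four agents and independent signals.

Without forming camps, the agents may still disagree again and again. The next result shows when this is also excluded.

**Theorem 3 (Consensus).**

1. In an admissible model, the conclusion of Theorem 1 holds if $\sum_t\eta_t^3=\infty$. With independent signals, it also holds if $\sum_t\eta_t^2/\log(t+3)=\infty$.
2. Let $\sum_t\eta_t^3<\infty$ and $\varepsilon>0$. There is an admissible model with eight agents and all $\bar\Theta_i=\{\theta^*\}$ in which, with probability at least $1-\varepsilon$, the differences between beliefs do not all tend to zero and $\mu_{i,t}(\theta^*)\le\varepsilon$ for all $i,t$. If $\sum_t\eta_t^2<\infty$, there is such a model with four agents and independent signals.

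For $\eta_t=(t+1)^{-\gamma}$, averaging alone reaches consensus whenever $\gamma\le1$. For rule (1), the theorems give the following classification, including the critical values.

| Signals | Consensus guaranteed | Consensus can fail, polarization excluded | Polarization possible |
|---|---|---|---|
| Arbitrary joint law | $\gamma\le1/3$ | $1/3<\gamma\le3/5$ | $\gamma>3/5$ |
| Independent | $\gamma\le1/2$ | $1/2<\gamma\le3/4$ | $\gamma>3/4$ |

The polarization exponents have a heuristic explanation. A camp with self-reliance $a$ offsets an outside weight $w$ by a forecast bias of order $w/a$. Its log-belief in the truth then grows at a rate of order $w^2/a+a^2$, where the second term comes from signal noise. The minimum over $a$ is of order $w^{4/3}$, and the truth can remain improbable forever if this rate is summable. Correlated signals can lower the noise term to $wa^2$, which gives $w^{5/3}$.

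## IV. THEORETICAL ANALYSIS

### 4.1 Estimates on the Bayesian term

We write $\|\cdot\|$ for the $\ell^1$ norm and $E_t$ for expectation given $s_1,\dots,s_t$. In this section $C$ denotes positive constants that depend only on the model. Define

$$\delta_{i,t}=\|m_{i,t}-p_i\|,\qquad y_{i,t}=\mu_{i,t}(\Theta\setminus\bar\Theta_i),\qquad d_{i,t}=E_te_{i,t},\qquad \xi_{i,t}=e_{i,t}-d_{i,t}.$$

Note that $\delta_{i,t}\le2y_{i,t}$. Also define the deterministic quantities

$$b_{i,t}=a_{ii}(t)Ey_{i,t},\quad b_t=\sum_ib_{i,t},\quad q_t=\sum_ia_{ii}(t)E\delta_{i,t}^2,\quad \rho_t=\sum_ia_{ii}(t)E[\delta_{i,t}y_{i,t}].$$

We have $b_t\le n$ and, by Cauchy–Schwarz, $\rho_t\le(q_tb_t)^{1/2}$. The first lemma is the logarithmic argument of [1].

**Lemma 2.** If $\theta\in\bar\Theta$ has positive prior probability for some agent, then $\sum_i\log\mu_{i,t}(\theta)$, $t\ge nB$, is a nonpositive submartingale. Moreover, $\sum_tq_t<\infty$.

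**Proof.** For $t\ge nB$, each $\mu_{i,t}(\theta)$ is positive and takes finitely many values. Concavity and Assumption 3 give

$$\sum_i\log\mu_{i,t+1}(\theta)\ge\sum_i\log\mu_{i,t}(\theta)+\sum_ia_{ii}(t)\log\frac{p_i(s^i_{t+1})}{m_{i,t}(s^i_{t+1})}.$$

By Pinsker's inequality, the last sum has conditional mean at least $\frac12\sum_ia_{ii}(t)\delta_{i,t}^2$. For the second claim, take $\theta=\theta^*$ and sum the expectations over $t$. ∎

**Lemma 3.** With $a=a_{ii}(t)$ and the indices $i,t$ omitted,

$$\|e\|\le Cay,\qquad\|d\|\le Ca\delta y,\qquad ay\le CE_t\|L\xi\|+Ca\delta y .$$

**Proof.** For each $s$ we have $\sum_\theta\mu(\theta)|\ell(s|\theta)-m(s)|\le2y$, and $m(s)$ is bounded below. This proves the first bound. It also proves the second, because

$$d(\theta)=a\mu(\theta)\sum_s(p(s)-m(s))\left[\frac{\ell(s|\theta)}{m(s)}-1\right].$$

When the signal is $s$, coordinate $s$ of $Le$ equals $a\operatorname{Var}_\mu(\ell(s|\cdot))/m(s)$. Furthermore,

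$$\sum_s\operatorname{Var}_\mu(\ell(s|\cdot))=\sum_\theta\mu(\theta)\|\ell(\cdot|\theta)-p\|_2^2-\|m-p\|_2^2\ge y/C-2\delta y .$$

Hence $ay\le CE_t\|Le\|+Ca\delta y$. Finally, $\|Le\|\le\|L\xi\|+\|d\|$. ∎

### 4.2 A bound on updating with false beliefs

The next lemma is the main estimate. An agent who keeps updating a belief with mass outside $\bar\Theta_i$ creates forecast errors, and Lemma 2 limits these errors. Put $\lambda_t=\eta_t$. For independent signals, we also allow the choice $\lambda_t=1/\log(t+3)$.

**Lemma 4.** For every nonincreasing, finitely supported sequence $f_t\in[0,1]$,

$$\sum_tf_tb_t\le C\Big(1+\sum_tf_t^2/\lambda_t\Big)^{1/2}.\tag{2}$$

**Proof. Part 1 (for $\lambda_t=\eta_t$).** The vector $L_i\xi_{i,t}$ equals $m_{i,t+1}-p_i$ minus its conditional mean. Thus $E\|L_i\xi_{i,t}\|\le2E\delta_{i,t+1}$. Lemma 3 and Assumption 2 give

$$b_t\le C(q_{t+1}/\eta_{t+1})^{1/2}+C(q_tb_t)^{1/2}.$$

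By Lemma 2, $\sum\eta_{t+1}b_t^2<\infty$. Since $\sum(\eta_t-\eta_{t+1})b_t^2\le n^2$, also $\sum\eta_tb_t^2<\infty$. Cauchy–Schwarz now gives (2).

**Part 2 (for independent signals).** Let $I=\{t_0,\dots,t_0+T-1\}$ satisfy $2n^2\le\sum_Ib_t\le3n^2$, so that $T\ge2$. Put $Q=\sum_Iq_t$ and $R=\sum_I\rho_t\le C\sqrt Q$. We claim that

$$Q\ge\frac1{CT\log T}.\tag{3}$$

Choose $i$ with $U=\sum_Ib_{i,t}\ge2n$. Let $\Phi(t,r)=A(t-1)\cdots A(r)$, where $\Phi(t,t)$ is the identity. For $t\in I$ set

$$M_t=\sum_{r=t_0}^{t-1}\Phi_{ii}(t,r+1)\,b_{i,r}.$$

First we show that noise created by agent $i$ returns to her. Consider an auxiliary Markov chain that starts uniformly and moves from $j$ to $k$ at time $t$ with probability $a_{kj}(t)$. Its law remains uniform. Whenever it stays at $i$ during a step $t\in I$, mark that step with probability $Ey_{i,t}$, using an independent coin. The number $Z$ of marks has mean $U/n\ge2$, so

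$$\sum_{t\in I}b_{i,t}M_t=\frac n2E[Z(Z-1)]\ge\frac n2\big((EZ)^2-EZ\big)\ge\frac U2.\tag{4}$$

Next we show that returning noise produces forecast errors. Fix $t\in I$ and $s\in S_i$. Put

$$X_r=(L_i\xi_{i,r})(s),\qquad\sigma_r=\operatorname{sgn}X_r-E_r\operatorname{sgn}X_r .$$

Both variables are bounded by 2, and $E_r[X_r\sigma_r]=E_r|X_r|$. By independence, $E_r[\xi_{j,r}\sigma_r]=0$ for $j\ne i$.

Let $Y$ be the sum $\sum_{r=t_0}^{t-1}\sigma_r$, stopped when it first leaves $[-K,K]$. Then $|Y|\le K+2$ and $E_{t_0}Y=0$. By the maximal Azuma inequality, stopping has probability at most $2e^{-K^2/(8T)}$. Iterating (1) gives

$$\mu_{i,t}=\sum_j\Phi_{ij}(t,t_0)\mu_{j,t_0}+\sum_{r=t_0}^{t-1}\sum_j\Phi_{ij}(t,r+1)(\xi_{j,r}+d_{j,r}).$$

Insert this into $E[Y(m_{i,t}(s)-p_i(s))]$. The initial term contributes zero, and the terms $d_{j,r}$ contribute at most $C(K+2)R$ in absolute value. By orthogonality of martingale differences, the terms $\xi_{j,r}$ contribute

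$$\sum_r\Phi_{ii}(t,r+1)\,E\big[|X_r|;\ \text{the sum has not stopped before step }r\big].$$

Therefore

$$\sum_r\Phi_{ii}(t,r+1)E|X_r|\le(K+2)(E\delta_{i,t}+CR)+4Te^{-K^2/(8T)}.$$

Sum over $s$, apply the last bound of Lemma 3, and take $K$ to be a sufficiently large constant multiple of $\sqrt{T\log T}$. We obtain

$$M_t\le\tfrac14+C\sqrt{T\log T}\,(E\delta_{i,t}+R).$$

Since $b_{i,t}\le a_{ii}(t)$, we have $\sum_Ib_{i,t}E\delta_{i,t}\le\sqrt{UQ}$. Thus (4) yields

$$U/4\le C\sqrt{T\log T}\,\big(\sqrt{UQ}+U\sqrt Q\big),$$

which proves (3).

Now divide time into consecutive intervals $I_k=[t_k,t_{k+1})$ of lengths $T_k$, closing each one as soon as its sum of $b_t$ reaches $2n^2$. There may be a last interval that never closes. By (3) and Lemma 2, $\sum_k1/(T_k\log T_k)\le C$ over the closed intervals. Monotonicity of $f$ and Cauchy–Schwarz give

$$\sum_tf_tb_t\le3n^2\Big(1+\sum_kf_{t_{k+1}}\Big)\le C+C\Big(\sum_kf_{t_{k+1}}^2T_k\log T_k\Big)^{1/2}.$$

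Finally, $T_k\log T_k\le2\sum_{t\in I_k}\log(t+3)$ and $f_{t_{k+1}}\le f_t$ on $I_k$. This proves (2). ∎

### 4.3 Proof of the absence of polarization

We prove Theorem 2(1). Let $f_t=(\eta_t\lambda_t)^{1/3}$ and

$$H_N=\sum_{t<N}f_t\eta_t=\sum_{t<N}f_t^4/\lambda_t .$$

The hypothesis says that $H_N\to\infty$. Lemma 4, applied to $f_t^2\mathbf 1_{t<N}$, gives $\sum_{t<N}f_t^2b_t\le C(1+H_N)^{1/2}$. By Lemmas 2 and 3,

$$\sum_{t<N}f_tE\|d_{i,t}\|\le C\sum_{t<N}f_t(q_tb_t)^{1/2}\le C(1+H_N)^{1/4},$$

$$E\Big(\sum_{t<N}f_t\xi_{i,t}(\theta)\Big)^2\le C\sum_{t<N}f_t^2b_t\le C(1+H_N)^{1/2}.$$

Hence, along a deterministic subsequence of $N$, almost surely

$$H_N^{-1}\sum_{t<N}f_te_{i,t}(\theta)\to0\quad\text{for all }i,\theta.\tag{5}$$

Suppose that a path satisfying (5) polarizes, with state $\theta$, set $W$, and a gap of at least $\Delta>0$ at all large times. Let $Z_t=\sum_{i\in W}\mu_{i,t}(\theta)$. By Assumption 3, the total weights entering and leaving $W$ have the same value $\chi_t$. For large $t$,

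$$Z_{t+1}-Z_t\le-\Delta\chi_t+\sum_{i\in W}e_{i,t}(\theta).\tag{6}$$

Summation by parts gives $|\sum_{t<N}f_t(Z_{t+1}-Z_t)|\le n$. Any $B$ consecutive periods contain one with $\chi_t\ge c\eta_t$. As $f_t\eta_t$ is nonincreasing, $\sum_{t<N}f_t\chi_t\ge cH_N/B-C$.

Multiply (6) by $f_t$, sum, and divide by $H_N$. By (5), the limit gives $0\le-\Delta c/B$, a contradiction. ∎

### 4.4 Proof of consensus

We prove Theorem 3(1). Now take $f_t=\eta_t\lambda_t$, so that

$$H_N=\sum_{t<N}f_t\eta_t=\sum_{t<N}f_t^2/\lambda_t\to\infty .$$

Let $D_t$ be the sum over $\theta$ of the Euclidean distances of $(\mu_{i,t}(\theta))_i$ from the constant vectors. Lemmas 1 and 3 give

$$\eta_{t+B}ED_t\le C(ED_t-ED_{t+B})+C\sum_{r=t}^{t+B-1}b_r .$$

Multiply by $f_{t+B}$ and sum over $t$. Because $D_t$ is bounded and $f_t,\eta_t$ are nonincreasing, the differences contribute at most a constant, and so do the shifts of index. Also, $\eta_t\sum_iEy_{i,t}\le Cb_t$. Lemma 4 therefore gives

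$$\sum_{t<N}f_t\eta_tE\Big[D_t+\sum_iy_{i,t}\Big]\le C+C\sum_{t<N}f_tb_t\le C(1+H_N)^{1/2}.$$

So $\liminf_tE[D_t+\sum_iy_{i,t}]=0$. By Fatou's lemma and compactness, almost every path has a subsequence along which all beliefs converge to one distribution $\nu$ supported on $\bar\Theta$.

For $\theta\in\bar\Theta$, the product $\prod_i\mu_{i,t}(\theta)$ either converges by Lemma 2 or is identically zero. Its limit must be $\nu(\theta)^n$. Every limit point $(\mu_1,\dots,\mu_n)$ of the beliefs thus satisfies

$$1=\sum_{\theta\in\bar\Theta}\prod_i\mu_i(\theta)^{1/n}\le\sum_{\theta\in\bar\Theta}\frac1n\sum_i\mu_i(\theta)\le1 .$$

Equality of the arithmetic and geometric means forces $\mu_1=\dots=\mu_n=\nu$. ∎

## V. EXAMPLES

This section proves Theorems 2(2) and 3(2). We may assume $\varepsilon\le1/10$.

We may also assume that $\eta_t\ge1/(t+1)$ and $\eta_{t+1}\ge\eta_t/2$. To arrange this, replace $\eta_t$ first by $\max\{\eta_t,1/(t+1)\}$ and then by $\max_{r\le t}2^{r-t}\eta_r$. Both replacements enlarge the sequence and preserve monotonicity and $p$-summability for $p>1$.

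### 5.1 The common construction

**Network.** There are four *sites*. Sites 1 and 2 are partners and form camp I. Sites 3 and 4 are partners and form camp II. Sites 1 and 3 are rivals, as are sites 2 and 4. In each period, each site draws an independent fair sign. We use two versions.

- In the *single version*, each site holds one agent, who observes its sign. The signals are independent.
- In the *twin version*, each site holds two agents. One observes its sign and the other observes the opposite sign.

At time $t$, an agent gives weight $a_t$ to herself, $w_t$ to the rival site, and $1-a_t-w_t$ to the partner site. Weight given to a site is divided equally among its agents. The value $a_t$ may depend on the camp. We always choose $a_t,w_t\in[c\eta_t,1/4]$ for a small $c>0$. The matrices are then symmetric and satisfy Assumptions 1–3.

**Likelihoods and prior.** Let $\alpha=1/2$, $\beta\in(0,1/2]$, and $\ell_i(s|\theta)=(1+sh(\theta))/2$ for $s=\pm1$. On $(\theta^*,\theta_1,\theta_2)$, the function $h$ equals $(0,\alpha,-\beta)$ in camp I and $(0,-\beta,\alpha)$ in camp II. Thus $\bar\Theta_i=\{\theta^*\}$. The common prior is $(x_0,\frac{1-x_0}2,\frac{1-x_0}2)$, where $0<x_0\le\varepsilon/2$ will be chosen last. In this section the constants $C$ depend only on $\beta$.

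For a belief $\mu$, put $x=\mu(\theta^*)$, $g=\sum_\theta\mu(\theta)h(\theta)$ and $v=\operatorname{Var}_\mu(h)/(1-g^2)\le1/4$. The forecast error is $\delta=|g|$. Direct calculation shows that the posterior mean of $h$ after signal $s$ is $g+v(s-g)$, and that

$$\operatorname{Var}_\mu(h)=(\alpha-g)(\beta+g)-\alpha\beta x.\tag{7}$$

Let $G_k,v_k$ be the values of $g,v$ at the average belief of site $k$. Define

$$\phi(z)=\max\{z/\alpha,-z/\beta\}^2,\qquad V^{\rm I}=\phi(G_1)+\phi(G_2),\qquad V^{\rm II}=\phi(G_3)+\phi(G_4).$$

Initially both $V^{\rm I}$ and $V^{\rm II}$ are at most $1/2$. Let $\tau$ be the first time at which one of them exceeds $3/4$ (a *$V$-exit*) or some agent has $x>\varepsilon/2$ (an *$x$-exit*). Before $\tau$, (7) gives

$$v_k\ge\alpha\beta\big(1-\tfrac{\sqrt3}2-\tfrac1{20}\big)\ge\kappa:=\alpha\beta/20 .$$

**One-step estimates.** Let $k'$ be the partner of site $k$. Let $\tilde G_k$ be the mean of site $k$'s function $h$ under the average belief of its rival. Rule (1) gives

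$$G_k(t+1)=P_k+a_t\zeta_k,\qquad P_k=a_t(1-v_k)G_k+(1-a_t-w_t)G_{k'}+w_t\tilde G_k .\tag{8}$$

In the single version, $\zeta_k=v_ks^k_{t+1}$. In the twin version, $|\zeta_k|\le Ca_{t-1}$, where $a_{-1}=0$. Indeed, twins have identical social terms, so their beliefs differ by at most $2a_{t-1}$. Their signals are opposite, and $g+v(s-g)$ is Lipschitz in $\mu$.

Fix a camp and a time $t<\tau$. Write $V_t$ for its value, $V_t^o$ for the other camp's value, and $V(P)$ for the sum of $\phi(P_k)$ over its two sites. The function $\phi$ is convex and positively homogeneous of degree two, and $(\phi(z_1)+\phi(z_2))^{1/2}$ is subadditive. When $w_t=0$, convexity gives $V(P)\le(1-\kappa a_t)V_t$. Hence in general

$$\sqrt{V(P)}\le(1-\kappa a_t/2)\sqrt{V_t}+Cw_t.\tag{9}$$

If $\beta=\alpha$, then $\phi$ is even and $\tilde G_k$ is minus the rival's value of $G$. Convexity then gives

$$V(P)\le(1-\kappa a_t-w_t)V_t+w_tV_t^o.\tag{10}$$

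Since $\phi'$ is Lipschitz, (8) implies

$$\text{single:}\quad E_tV_{t+1}\le V(P)+Ca_t^2,\qquad|V_{t+1}-E_tV_{t+1}|\le Ca_t;\tag{11}$$

$$\text{twin:}\quad\sqrt{V_{t+1}}\le\sqrt{V(P)}+Ca_ta_{t-1}.\tag{12}$$

To square these bounds we use $((1-u)X+Y)^2\le(1-u)X^2+Y^2/u$ for $0<u<1$.

Finally, put $J=\sum_{t<\tau}\sum_ia_{ii}(t)g_{i,t}^2$. For an agent of the camp, $g_{i,t}^2\le V_t$ in the single version, and $g_{i,t}^2\le2V_t+Ca_{t-1}^2$ in the twin version.

**Lemma 5.** If $EJ\le C$ uniformly in $x_0$, then the probability of an $x$-exit tends to zero as $x_0\to0$.

**Proof.** We have

$$0\le E_te_{i,t}(\theta^*)=\frac{a_{ii}(t)x_{i,t}g_{i,t}^2}{1-g_{i,t}^2}\le2a_{ii}(t)x_{i,t}g_{i,t}^2 .\tag{13}$$

Thus $(\sum_ix_{i,t})\exp(-2\sum_{r<t}\sum_ia_{ii}(r)g_{i,r}^2)$ is a nonnegative supermartingale. By the maximal inequality, for each $K>0$ an $x$-exit has probability at most

$$P(J>K)+2nx_0e^{2K}/\varepsilon\le C/K+2nx_0e^{2K}/\varepsilon.$$

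Choose $K$ large and then $x_0$ small. ∎

In each example we will show, uniformly in $x_0$, that $EJ\le C$ and that a $V$-exit has probability at most $\varepsilon/2$. Lemma 5 then gives $P(\tau=\infty)\ge1-\varepsilon$ for small $x_0$.

### 5.2 Permanent polarization

Take $\beta=\varepsilon/4$ and $w_t=c\eta_t$. Both camps use the same $a_t$.

**Part 1 (single version, $\sum\eta_t^{4/3}<\infty$).** Set $a_t=w_t^{2/3}$. Take $c$ small enough that $\omega=\sum w_t^{4/3}\le1$. By (9) and (11), each camp satisfies

$$E_tV_{t+1}\le(1-\kappa a_t/2)V_t+Cw_t^{4/3}\qquad(t<\tau).\tag{14}$$

Summing gives $E\sum_{t<\tau}a_tV_t\le C$, so $EJ\le C$.

Let $M_t=\sum_{r<t\wedge\tau}(V_{r+1}-E_rV_{r+1})$. Then $EM_t^2\le C\omega$, and $V_t\le1/2+C\omega+M_t$ for $t\le\tau$. By Doob's inequality, a $V$-exit has probability at most $\varepsilon/2$ when $c$ is small.

On $\{\tau=\infty\}$, (14) and the almost sure convergence of $M_t$ show that $V_t$ converges. Its limit is zero because $\sum a_tV_t<\infty$ and $\sum a_t=\infty$.

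**Part 2 (twin version, $\sum\eta_t^{5/3}<\infty$).** Set $a_t=w_t^{1/3}$ for even $t$ and $a_t=w_t$ for odd $t$. Then

$$a_ta_{t-1}\le2w_t,\qquad\sum_ta_ta_{t-1}^2\le\sum_tw_t^{5/3}.$$

By (9) and (12), $\sqrt{V_{t+1}}\le(1-\kappa a_t/2)\sqrt{V_t}+Cw_t$ before $\tau$. For even $t$ with $t+1<\tau$, two applications give

$$V_{t+2}\le(1-\kappa a_t/2)V_t+Cw_t^{5/3}.$$

The odd times are controlled by $\sqrt{V_{t+1}}\le\sqrt{V_t}+Cw_t$. For small $c$, it follows that no $V$-exit occurs and that $\sum_{t<\tau}a_tV_t\le C$. Hence $J\le C$. As in Part 1, $V_t\to0$ on $\{\tau=\infty\}$.

**The limits.** In both versions $a_t\to0$, so $e_{i,t}\to0$ on every path. Since $\sum w_t=\infty$, Lemma 1 shows that averaging alone reaches consensus.

Let $Y_t=\sum_i(x_{i,t}-\bar x_t)^2$. Lemma 1, (13) and the bound $|e_{i,t}(\theta^*)|\le2a_t|g_{i,t}|$ give

$$E_tY_{t+1}\le\Big(1-\frac{w_t}{4n^2}\Big)Y_t+Ca_t\sum_ig_{i,t}^2 .$$

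The last term is almost surely summable by Lemma 2. By the almost-supermartingale theorem [11], $Y_t$ converges and $\sum w_tY_t<\infty$, so $Y_t\to0$. The mean $\bar x_t$ is a bounded submartingale by (13). Therefore all $x_{i,t}$ converge to a common limit $x_\infty$.

On $\{\tau=\infty\}$ we have $x_\infty\le\varepsilon/2$ and $g_{i,t}\to0$. So $m_{i,t}\to p_i$, and the beliefs in camp I converge to

$$\Big(x_\infty,\ \frac{(1-x_\infty)\beta}{\alpha+\beta},\ \frac{(1-x_\infty)\alpha}{\alpha+\beta}\Big).$$

The last coordinate is at least $1-\varepsilon$. In camp II the last two coordinates are exchanged. This proves Theorem 2(2). ∎

### 5.3 Recurrent disagreement

Take $\beta=\alpha=1/2$, so that $\phi(z)=4z^2$. Put $\Lambda_t=V_t^{\rm I}+V_t^{\rm II}$ and note that $\Lambda_0=0$. Call a period *quiet* if $a_t=w_t=c\eta_t$ in both camps. All periods not specified below are quiet.

**Part 1 (twin version, $\sum\eta_t^3<\infty$).** Choose infinitely many nonadjacent times $t_j\ge1$ with $\sum_j\eta_{t_j-1}<\infty$. At these times set $a_t=1/4$ in both camps, keeping $w_t=c\eta_t$. Then $\sum_ta_ta_{t-1}^2\to0$ as $c\to0$. By (10) and (12),

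$$\Lambda_{t+1}\le(1-\kappa a_t/2)\Lambda_t+Ca_ta_{t-1}^2\qquad(t<\tau).$$

For small $c$, no $V$-exit occurs and $J\le C$. On $\{\tau=\infty\}$, the values of $g$ of two twins differ at time $t_j+1$ by at least $(2\kappa-Ca_{t_j-1})/4$. This bound tends to $\kappa/2$, so the difference between their beliefs does not tend to zero.

**Part 2 (single version, $\sum\eta_t^2<\infty$).** Here camp I occasionally takes a large Bayesian step, and camp II absorbs the disturbance. For each $j\ge j_0\ge1$, use the following schedule.

- At a *burst* time $t_j$, camp I has $a_t=1/4$, camp II has $a_t=c\eta_t$, and $w_t=c\eta_t$.
- In the next $j8^j$ periods, called *recovery $j$*, camp I has $a_t=c\eta_t$, camp II has $a_t=4^{-j}$, and $w_t=8^{-j}$.

Choose increasing times $t_j$ so that these blocks are disjoint and

$$j8^j\eta_{t_j}\le2^{-j},\qquad\sum_{t\ge t_j}\eta_t^2\le2^{-j}.$$

Choose $c\le1/4$ with $c^2\sum\eta_t^2\le2^{-j_0}$. Write $u_t^{\rm I}=E[V_t^{\rm I};\tau>t]$, define $u_t^{\rm II}$ likewise, and let $u_t=u_t^{\rm I}+u_t^{\rm II}\le3/2$.

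During recovery $j$, (9)–(11) give

$$u^{\rm II}_{t+1}\le(1-\kappa4^{-j}/2)u_t^{\rm II}+C16^{-j},\qquad u^{\rm I}_{t+1}\le(1-8^{-j})u_t^{\rm I}+8^{-j}u_t^{\rm II}+C\eta_t^2 .$$

The first inequality implies

$$\sum_{\text{recovery }j}4^{-j}u_t^{\rm II}\le Cu^{\rm II}_{t_j+1}+Cj2^{-j}\le C,\tag{15}$$

and it gives $u^{\rm II}\le C2^{-j}$ at the end of the recovery. The second inequality and (15) then give $u^{\rm I}\le e^{-j}+C2^{-j}$ at that time.

In quiet periods, (10) and (11) give

$$u_{t+1}\le(1-\kappa c\eta_t)u_t+Cc^2\eta_t^2 .$$

Consequently $u_{t_j}\le C2^{-j}$, and $\sum c\eta_tu_t\le C2^{-j}$ over the quiet stretch preceding $t_j$. Applying (10) and (11) to camp II at the burst gives $u^{\rm II}_{t_j+1}\le C2^{-j}$, so the sum in (15) is at most $Cj2^{-j}$. During recovery $j$, camp I contributes at most $Cj8^j\eta_{t_j}\le C2^{-j}$ to $J$. Altogether,

$$EJ\le C\omega,\qquad\omega:=\sum_{j\ge j_0}j2^{-j}.$$

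It remains to bound the probability of a $V$-exit. Outside the bursts, the squared self-reliances sum to at most $C\omega$. Let $M_t$ be the sum of $\Lambda_{r+1}-E_r\Lambda_{r+1}$ over the non-burst times $r<t\wedge\tau$. By the Doob and Markov inequalities, with probability at least $1-C\omega$ we have $\sup_t|M_t|\le1/8$, and $\Lambda_{t_j}\le1/16$ for every $t_j<\tau$.

On this event, (8) and (10) give $\sqrt{\Lambda_{t_j+1}}\le1/4+\sqrt2/8<1/2$ whenever $t_j<\tau$. Between bursts, (10) and (11) then give $\Lambda_t\le1/4+1/4+C\omega$ for all $t\le\tau$. For large $j_0$, a $V$-exit therefore has probability at most $\varepsilon/2$.

Finally, $\sum_ju_{t_j}<\infty$ implies $\Lambda_{t_j}\to0$ almost surely on $\{\tau=\infty\}$. By (8),

$$|G_1(t_j+1)|\ge\kappa/4-o(1),\qquad G_3(t_j+1)\to0 .$$

Since $|G_1+G_3|\le\|\mu_1-\mu_3\|/2$, the difference between the beliefs of agents 1 and 3 does not tend to zero. In both parts, $\mu_{i,t}(\theta^*)\le\varepsilon/2$ for all $i,t$ on $\{\tau=\infty\}$. This proves Theorem 3(2). ∎

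## VI. CONCLUSIONS

We have determined how far the weight threshold of [2] can decay in jointly connected, doubly stochastic networks with deterministic weights. Consensus of the underlying averaging process and a vanishing Bayesian term do not together imply consensus of beliefs. When signals may be correlated across agents, permanent polarization is possible exactly when $\sum\eta_t^{5/3}<\infty$, and consensus is guaranteed exactly when $\sum\eta_t^3=\infty$.

For independent signals the exponents become $4/3$ and $2$. This settles all power laws, but a logarithmic gap remains for general sequences. It comes from the stopping argument in Lemma 4, and we do not know whether it can be removed. The examples for the exponents $5/3$ and $3$ use perfectly opposite signals, so the thresholds for a prescribed intermediate correlation also remain open.
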